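\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\wsup}{WSup}
\DeclareMathOperator*{\winf}{WInf}
\DeclareMathOperator*{\wmax}{WMax}

\begin{document}

\title{Stable Strong Duality for Convex Vector Problems in Infinite
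Dimensions: With and Without Linear Scalarization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex vector problem, ordered by a cone with nonempty interior, has stable
strong duality as soon as all its linear scalarizations have it. We study the
converse in infinite dimensions. It can fail for all weights at once: on every
infinite-dimensional Banach space there is a problem with two lower
semicontinuous, extended-valued convex criteria and one linear inequality
constraint which has stable strong duality, although none of its nonzero
weighted sums does. On every such space, and for every pointed ordering cone in
$\RR^m$, $m\ge2$, there is also a problem with stable strong duality such that
every aggregation into fewer than $m$ strictly positive weighted sums has an
infinite duality gap under some linear perturbation. For problems with a
continuous objective, whose scalarized infima are attained when finite, we
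determine exactly the ordering cones for which the converse holds in all
locally convex spaces: every nonzero positive functional must dominate an
exposed one. If the perturbation space is metrizable, the converse holds for
the same class of problems for the positive cones of all spaces $C(\Omega)$ and
of all unital $C^*$-algebras.

\medskip\noindent
{\bf Keywords}\quad Vector optimization $\cdot$ perturbation mappings $\cdot$
stable strong duality $\cdot$ linear scalarization $\cdot$ exposed faces

\noindent
{\bf Mathematics Subject Classification (2020)}\quad
49N15 $\cdot$ 90C29 $\cdot$ 90C46 $\cdot$ 90C48 $\cdot$ 46A55
\end{abstract}

\section{Introduction}

The object of this paper is the family of primal-dual pairs
\[
({\rm P}^L)\quad \winf_{x\in X}\,[\Phi(x,0_Z)-L(x)],
\qquad\qquad
({\rm D}^L)\quad \wsup_{T\in\LL(Z,Y)}\,[-\Phi^*(L,T)],
\]
indexed by $L\in\LL(X,Y)$. Here $X,Y,Z$ are real locally convex Hausdorff
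spaces (lcHtvs), $Y$ is ordered by a closed convex cone $K$ with nonempty
interior, and $\Phi\colon X\times Z\to Y\cup\{+\infty_Y\}$ is a $K$-convex
perturbation mapping. \emph{Stable strong duality} means that
$\winf({\rm P}^L)=\wmax({\rm D}^L)$ for every $L$.

This form of conjugate duality goes back to Tanino \cite{T92}; see also
\cite{BGW09,DGLL,DLa}. Dinh and Long \cite{DL} showed that stable strong
duality is equivalent to the identity
\begin{equation}\label{eq:intro}
\epi\Phi(\cdot,0_Z)^*=\bigcup_{T\in\LL(Z,Y)}\epi\Phi^*(\cdot,T).
\end{equation}
They derived it from seven regularity conditions and applied it to Lagrange and
Fenchel--Lagrange duals. For $Y=\RR$ and lower semicontinuous (lsc) data,
\eqref{eq:intro} is a well understood closedness condition \cite{B10,BJW}.

Each nonzero positive functional $y^*$ gives a scalar problem, with
perturbation function $y^*\circ\Phi$. If all these problems have stable strong
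duality, a separation argument gives \eqref{eq:intro}. This passage from scalar
to vector duality is standard \cite{BGW09,HL}, and in \cite{HLRT} duality with
operator multipliers is deduced from duality with linear functionals as
multipliers. The opposite passage decides whether \eqref{eq:intro} is a new
condition or only a family of scalar ones. We are not aware of an earlier
answer in infinite dimensions, the setting for which \cite{DGLL,DLa,DL} were
written. Our answer has three parts.

Firstly, \eqref{eq:intro} is a new condition. On every infinite-dimensional
Banach space it can hold for two lsc convex criteria and one linear inequality,
and yet fail for \emph{every} nonzero weighted sum (Theorem \ref{thm:two}). For
any pointed cone in $\RR^m$, $m\ge2$, it can hold while every strictly positive
aggregation into fewer criteria has an infinite duality gap for some $L$
(Theorem \ref{thm:irr}). Both constructions rest on a closed convex subset of
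$c_0$ with a Cantor set of boundary points such that every line through one of
these points enters the set.

Secondly, suppose that the objective is continuous and that finite scalarized
infima are attained. We characterize the cones $K$ for which \eqref{eq:intro}
is then equivalent to its scalar counterparts, whatever $X$ and $Z$ are
(Theorem \ref{thm:cones}). Orthants, Lorentz cones and cones of semidefinite
matrices qualify, while the positive cone of $C[0,1]$ does not. For metrizable
$Z$, a Choquet-type argument extends the equivalence to all spaces $C(\Omega)$
and all unital $C^*$-algebras (Theorem \ref{thm:metr}).

Thirdly, for a pointed cone in $\RR^m$, and with no attainment, a sum rule for
the unperturbed scalarizations is enough to pass from \eqref{eq:intro} to all
strictly positive weights (Theorem \ref{thm:sum}). Hence the objectives in
Theorems \ref{thm:irr} and \ref{thm:two} cannot be chosen finite and
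continuous.

Section 2 contains the notation and three lemmas. Section 3 is devoted to the
positive results and Section 4 to the two constructions. Section 5 treats
special cases, including the composite problems of \cite{DL}. Two technical
proofs are placed in the Appendix.

\section{Preliminaries and First Results}

\subsection{Weights, conjugate mappings, and scalarizations}

Throughout, $K\ne Y$ is a closed convex cone, $K^+$ is its dual cone, and
$k_0\in\inte K$ is fixed. Dual spaces carry the weak* topology. The elements of
the compact convex set
\[
B:=\{y^*\in K^+: y^*(k_0)=1\}
\]
are called \emph{weights}. An \emph{exposed face} is a nonempty set of the form
$B_k:=\{y^*\in B:y^*(k)=0\}$ with $k\in K$. For each $y\in Y$, the weights
maximizing $y^*(y)$ form an exposed face: take
$k=(\max_{y^*\in B}y^*(y))k_0-y$.

A weight $y^*$ is \emph{exposed} if $\{y^*\}$ is an exposed face, and
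\emph{semi-exposed} if $\{y^*\}$ is an intersection of exposed faces. We say
that $y_0^*$ \emph{dominates} $y^*$ if $cy_0^*-y^*\in K^+$ for some $c>0$. If
$\dim Y<\infty$ and $K$ is pointed, the \emph{strictly positive} weights are
those in $\ri B=B\cap\inte K^+$.

We always assume that $\Phi$ is $K$-convex and that
$\dom\Phi(\cdot,0_Z)\neq\emptyset$. Let $\E$ and $\M$ denote the left and right
sides of \eqref{eq:intro}. From \cite[Section 2 and Theorem 4.2]{DL} we need
only the following facts:
\begin{align*}
(L,y)\in\E&\iff \Phi(x,0_Z)-L(x)+y\notin-\inte K\ \ \forall x,\\
(L,y)\in\M&\iff \exists T\in\LL(Z,Y):\
\Phi(x,z)-L(x)-T(z)+y\notin-\inte K\ \ \forall (x,z),
\end{align*}
and stable strong duality holds if and only if $\E=\M$. Always $\M\subset\E$.
We say that there is an \emph{infinite duality gap at} $L$ if $(L,y)\in\E$ for
some $y$, but $(L,y)\in\M$ for no $y$.

Given a convex cone $S\subset Z$, the \emph{loose} dual of \cite{DL} admits
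only operators with $T(S)\subset K$. It has stable strong duality if and only
if $\E=\M_+$, where $\M_+$ is defined like $\M$ with this restriction.
Condition $(C_0)$ of \cite{DL} asks for a point $(\tilde x,0_Z)\in\dom\Phi$
with $\Phi(\tilde x,0_Z)-\Phi(\tilde x,-s)\in K$ for all $s\in S$.

For $y^*\in K^+\setminus\{0\}$ write $y^*\Phi:=y^*\circ\Phi$, with value
$+\infty$ outside $\dom\Phi$, and put
\[
\E(y^*):=\epi\,(y^*\Phi(\cdot,0_Z))^*,\qquad
\M(y^*):=\bigcup_{z^*\in Z^*}\epi\,(y^*\Phi)^*(\cdot,z^*).
\]
Then $\M(y^*)\subset\E(y^*)\subset X^*\times\RR$. Both families are positively
homogeneous in $y^*$, and $\M(y_1^*)+\M(y_2^*)\subset\M(y_1^*+y_2^*)$.

\begin{definition}
A weight $y^*$ is \emph{regular} if $\E(y^*)=\M(y^*)$, that is, if the scalar
problem defined by $y^*\Phi$ has stable strong duality.
\end{definition}

We often use the Moreau--Rockafellar rules \cite[Theorem 2.8.7]{Z02}: if $f$ is
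finite, continuous and convex, and $g$ is proper and convex, then
$\partial(f+g)=\partial f+\partial g$ and $\epi(f+g)^*=\epi f^*+\epi g^*$.

\subsection{Three lemmas}

The first lemma is the usual separation argument; compare \cite{DL,HLRT}.

\begin{lemma}\label{lem:sep}
For $(L,y)\in\LL(X,Y)\times Y$ one has
\begin{align*}
(L,y)\in\E&\iff \exists y^*\in B:\ (y^*\circ L,y^*(y))\in\E(y^*),\\
(L,y)\in\M&\iff \exists y^*\in B:\ (y^*\circ L,y^*(y))\in\M(y^*).
\end{align*}
In particular, stable strong duality holds if all weights are regular. Under
$(C_0)$, $\M=\M_+$.
\end{lemma}

\begin{proof}
Let $P\subset Y$ be nonempty with $P+K$ convex. Then $P$ misses $-\inte K$ if
and only if $P+K$ does. By separation, this holds if and only if some weight is
nonnegative on $P$. Apply this to the finite values of $\Phi(\cdot,0_Z)-L+y$
and of $\Phi-L-T+y$. An operator $T$ gives the scalar multiplier
$z^*=y^*\circ T$, and a scalar multiplier $z^*$ gives $T=z^*(\cdot)k_0$. Under
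$(C_0)$ a scalar multiplier is bounded above on $-S$. So it is nonnegative on
$S$, and $z^*(S)k_0\subset K$.
\end{proof}

\begin{lemma}\label{lem:face}
Assume stable strong duality. Let $k\in K$, $y_0^*\in B_k$ and
$x^*\in\partial(y_0^*\Phi(\cdot,0_Z))(\bar x)$. Then
$(x^*,z^*)\in\partial(y^*\Phi)(\bar x,0_Z)$ for some $y^*\in B_k$ and
$z^*\in Z^*$.
\end{lemma}

\begin{proof}
Put $L=x^*(\cdot)k_0$ and $y=L(\bar x)-\Phi(\bar x,0_Z)-k$. The weight $y_0^*$
shows that $(L,y)\in\E=\M$. By Lemma \ref{lem:sep} there are $y^*\in B$ and
$z^*\in Z^*$ with
\[
y^*\Phi(x,z)-y^*\Phi(\bar x,0_Z)-x^*(x-\bar x)-z^*(z)\ \ge\ y^*(k)\ \ge\ 0
\qquad\forall(x,z).
\]
The choice $(x,z)=(\bar x,0_Z)$ gives $y^*(k)=0$.
\end{proof}

The Choquet--Bishop--de Leeuw theorem \cite[Section 4]{P01} says that each
point of a compact convex subset of an lcHtvs is the barycenter of a
probability measure which vanishes on every Baire set containing no extreme
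point. We apply it as in the proof of Rainwater's theorem in \cite{P01}.

\begin{lemma}\label{lem:choq}
Let $Q_1\subset Q_2\subset\dots\subset Q$ be compact convex subsets of an
lcHtvs, and let $\bigcup_nQ_n$ contain all extreme points of $Q$. Then
$Q=\bigcup_n\frac12(Q_n+Q)$.
\end{lemma}

\begin{proof}
We may assume $Q_1\ne\emptyset$. Suppose that $a\in Q$ lies in none of the sets
$\frac12(Q_n+Q)$. Separation gives continuous affine functions $f_n$ with
$f_n(a)<\frac12(\min_{Q_n}f_n+\min_Qf_n)$. Normalize so that $\min_Qf_n=0$.
Then $\min_{Q_n}f_n>0$, and we scale it to $1$. Now $f_n(a)<\frac12$, and the
Baire set $\{\liminf_nf_n<1\}$ contains no extreme point. For a measure $\mu$
representing $a$ as above, Fatou's lemma yields
$1\le\int\liminf_nf_n\,d\mu\le\liminf_nf_n(a)\le\frac12$, a contradiction.
\end{proof}

\section{From Vector Duality to Scalar Duality}

\subsection{Continuous objectives: a characterization of the ordering cones}

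Let $I_R$ be the mapping equal to $0_Y$ on $R$ and to $+\infty_Y$ elsewhere. We
use two conditions.

\medskip
\begin{tabular}{c|l}
$(H_1)$&\begin{minipage}{0.8\textwidth}
$\Phi=\Theta+I_R$, where $\Theta\colon X\times Z\to Y$ is continuous and
$K$-convex, and $R\subset X\times Z$ is convex.
\end{minipage}
\end{tabular}

\medskip
\begin{tabular}{c|l}
$(H_2)$&\begin{minipage}{0.8\textwidth}
For all $y^*\in B$ and $x^*\in X^*$, the infimum of $y^*\Phi(\cdot,0_Z)-x^*$ is
attained whenever it is finite.
\end{minipage}
\end{tabular}

\medskip\noindent
Under $(H_1)$, condition $(H_2)$ holds if the feasible set
$A:=\{x:(x,0_Z)\in R\}$ is weakly compact.

Assume $(H_1)$ and fix $\bar x\in A$. Let
$\Sigma(y^*):=\partial(y^*\Theta(\cdot,0_Z))(\bar x)$. Let $N$ be the normal
cone to $A$ at $\bar x$, and let $N'\subset N$ be the projection onto $X^*$ of
the normal cone to $R$ at $(\bar x,0_Z)$. The Moreau--Rockafellar rule, applied
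to $y^*\Theta$ and the indicator of $X\times\{0_Z\}$, shows that $\Sigma(y^*)$
is the projection of $\partial(y^*\Theta)(\bar x,0_Z)$. The same rule then
gives
\begin{gather}
\partial(y^*\Phi(\cdot,0_Z))(\bar x)=\Sigma(y^*)+N,\qquad
{\rm proj}_{X^*}\,\partial(y^*\Phi)(\bar x,0_Z)=\Sigma(y^*)+N',\label{eq:loc}\\
\Sigma(\lambda y_1^*+(1-\lambda)y_2^*)
=\lambda\Sigma(y_1^*)+(1-\lambda)\Sigma(y_2^*)
\qquad(y_1^*,y_2^*\in B,\ 0\le\lambda\le1).\label{eq:add}
\end{gather}
Call $y^*$ \emph{regular at} $\bar x$ if $\Sigma(y^*)+N=\Sigma(y^*)+N'$. This
is a local condition of the kind used for total duality in \cite{BGW08}. By
\eqref{eq:loc}, it says that an optimal dual solution, with no gap, exists for
each linear perturbation that is minimized at $\bar x$. Hence, under $(H_1)$
and $(H_2)$, a weight is regular if and only if it is regular at every
$\bar x\in A$.

\begin{theorem}[Characterization of the cones]\label{thm:cones}
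For a given pair $(Y,K)$, consider the following statements:

${\rm(a)}$ Every weight dominates an exposed weight.

${\rm(b)}$ For all lcHtvs $X,Z$ and every $\Phi$ satisfying $(H_1)$ and
$(H_2)$, stable strong duality holds if and only if every weight is regular.

\noindent
Then ${\rm(a)}\Leftrightarrow{\rm(b)}$. If ${\rm(a)}$ holds, it suffices in
${\rm(b)}$ to test the exposed weights. If ${\rm(a)}$ fails, there is a problem
with linear equality constraints which satisfies $(H_1)$ and $(H_2)$, has
stable strong duality, and has a scalarization with an infinite duality gap at
some $x^*$.
\end{theorem}

\begin{proof}
$[{\rm(a)}\Rightarrow{\rm(b)}]$ Assume stable strong duality and fix
$\bar x\in A$. By Lemma \ref{lem:face} and \eqref{eq:loc}, every exposed weight
is regular at $\bar x$. By (a), any weight can be written as
$y^*=\lambda y_1^*+(1-\lambda)y_2^*$ with $0<\lambda\le1$, $y_1^*$ exposed and
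$y_2^*\in B$. Since $N$ and $N'$ are cones, \eqref{eq:add} gives
\begin{align*}
\Sigma(y^*)+N&=\lambda(\Sigma(y_1^*)+N)+(1-\lambda)\Sigma(y_2^*)\\
&=\lambda(\Sigma(y_1^*)+N')+(1-\lambda)\Sigma(y_2^*)=\Sigma(y^*)+N'.
\end{align*}
So all weights are regular once the exposed ones are. The other implication in
(b) is contained in Lemma \ref{lem:sep}.

$[{\rm(b)}\Rightarrow{\rm(a)}]$ Suppose that (a) fails. We construct the
counterexample in three steps.

\emph{Step 1. There is a weight $y_0^*$ such that every exposed face meets the
set $B_\infty$ of weights not dominated by $y_0^*$.} If some extreme point of
$B$ is not exposed, take it as $y_0^*$. It dominates no other weight, and no
exposed face equals $\{y_0^*\}$. If all extreme points are exposed, take a
weight $y_0^*$ that dominates no exposed weight. By the Krein--Milman theorem,
each exposed face contains an extreme point of $B$, and this point lies in
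$B_\infty$.

\emph{Step 2. The problem.} Let $I$ be the set of pairs $i=(E,n)$, where
$E\subset B_\infty$ is finite and nonempty and $n\ge1$ is an integer. Direct
$I$ componentwise. For $y^*\in E$, the definition of $B_\infty$ provides
$k\in K$ with $y^*(k)=n$ and $y_0^*(k)\le1/|E|$. Adding these vectors, we get
$k_i\in K$ with
\begin{equation}\label{eq:ki}
y_0^*(k_i)\le1,\qquad y^*(k_i)\ge n\quad\forall y^*\in E.
\end{equation}
Let $X=\RR^{(I)}$ be the space of finitely supported families, with its finest
locally convex topology, so that $X^*=\RR^I$. The mapping
$F(x)=\sum_i|x_i|k_i$ is $K$-convex. It is continuous, because
$p(F(x)-F(x'))\le\sum_i|x_i-x_i'|\,p(k_i)$ for every seminorm $p$ on $Y$.

Take an ultrafilter on $I$ containing all tails, and extend the limit along it
from $\ell_\infty(I)$ to a linear functional $\theta$ on $\RR^I$. Put
$Z=\RR^{\ker\theta}$ with the product topology,
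$G(x)=(a(x))_{a\in\ker\theta}$, and
\[
\Phi(x,z)=F(x)+I_{\{0_Z\}}(G(x)+z).
\]
As $\ker\theta$ contains all coordinate functionals, the feasible set is
$\{0\}$. Thus $(H_1)$ and $(H_2)$ hold. The functionals $z^*\circ G$ run
through $\ker\theta$, and $y^*\circ F$ is sublinear. Therefore
\[
\E(y^*)=X^*\times\RR_+,\quad
\M(y^*)=(\Sigma(y^*)+\ker\theta)\times\RR_+,\quad
\Sigma(y^*)=\prod_{i\in I}[-y^*(k_i),y^*(k_i)].
\]

\emph{Step 3. Duality.} By \eqref{eq:ki}, $|\theta|\le1$ on $\Sigma(y_0^*)$. So
$y_0^*\Phi$ has an infinite duality gap at every $x^*$ with $\theta(x^*)>1$. On
the other hand, let $y^*\in B_\infty$ and $c\in\RR$. By \eqref{eq:ki},
$\Sigma(y^*)$ contains $c$ times the characteristic function of some tail.
Hence $\theta(\Sigma(y^*))=\RR$, and $\M(y^*)=X^*\times\RR_+$.

Now let $(L,y)\in\E$. Then $\max_{y^*\in B}y^*(y)\ge0$, and by Step 1 this
maximum is attained at some $y^*\in B_\infty$. Lemma \ref{lem:sep} gives
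$(L,y)\in\M$. Thus stable strong duality holds.
\end{proof}

For metrizable $Z$, a condition on the extreme points alone is enough.

\begin{theorem}[Metrizable perturbation spaces]\label{thm:metr}
Let $Y$ be a Fr\'echet space, let every extreme point of $B$ be semi-exposed,
and let $Z$ be metrizable. If $\Phi$ satisfies $(H_1)$ and $(H_2)$, then stable
strong duality holds if and only if every weight is regular.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:sep}, only the necessity needs a proof. Assume stable strong
duality and fix $\bar x\in A$. The polars of a decreasing base of neighborhoods
of $0_Z$ form an increasing sequence of compact convex sets $W_n$ with union
$Z^*$. Put
\[
\mathcal{G}_n:=\{(y^*,x^*)\in B\times X^*:\
(x^*,z^*)\in\partial(y^*\Phi)(\bar x,0_Z)\text{ for some }z^*\in W_n\}.
\]
The subgradient inequalities are linear and continuous in $(y^*,x^*,z^*)$, and
$W_n$ is compact. So $\mathcal{G}_n$ is closed and convex.

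\emph{Step 1. Every extreme point $y_0^*$ of $B$ is regular at $\bar x$.}
Otherwise there is $x^*\in\Sigma(y_0^*)+N$ such that $y_0^*$ lies in none of
the compact sets $E_n=\{y^*:(y^*,x^*)\in\mathcal{G}_n\}$. For each $y^*\in E_n$
there is $k\in K$ with $y_0^*(k)=0<y^*(k)$. By compactness, a finite sum $k_n$
of such vectors satisfies $y_0^*\in B_{k_n}$ and $B_{k_n}\cap E_n=\emptyset$.
Choose $\varepsilon_n>0$ so that $k=\sum_{n\ge1}\varepsilon_nk_n$ converges.
Then $y_0^*\in B_k$, and $B_k$ misses every $E_n$. This contradicts Lemma
\ref{lem:face}.

\emph{Step 2. Every weight is regular at $\bar x$.} The set
$Q=\{(y^*,p):y^*\in B,\ p\in\Sigma(y^*)\}$ is closed and convex. It is
equicontinuous, since $B$ is equicontinuous and $\Theta$ is continuous. Hence
it is compact. By \eqref{eq:add}, the first component of an extreme point of
$Q$ is extreme in $B$.

Fix $\nu\in N$ and let $Q_n=\{(y^*,p)\in Q:(y^*,p+2\nu)\in\mathcal{G}_n\}$. By
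Step 1 these compact convex sets cover the extreme points of $Q$. By Lemma
\ref{lem:choq}, any $(y^*,p)\in Q$ is the midpoint of some
$(y_1^*,p_1)\in\bigcup_nQ_n$ and some $(y_2^*,p_2)\in Q$. Therefore
\[
p+\nu=\tfrac12(p_1+2\nu)+\tfrac12p_2
\in\tfrac12(\Sigma(y_1^*)+N')+\tfrac12\Sigma(y_2^*)=\Sigma(y^*)+N'.\qedhere
\]
\end{proof}

\subsection{Finitely many criteria without attainment}

The next condition involves only the unperturbed problem.

\medskip
\begin{tabular}{c|l}
$(H_3)$& $\E(y_1^*+y_2^*)\subset\E(y_1^*)+\E(y_2^*)$ for all
$y_1^*,y_2^*\in K^+\setminus\{0\}$.
\end{tabular}

\medskip\noindent
It follows from $(H_1)$: apply the Moreau--Rockafellar rule to
$y_1^*\Theta(\cdot,0_Z)$ and $y_2^*\Phi(\cdot,0_Z)$. It also holds when
$\dim X<\infty$. Indeed, the two functions then have domains with the same
relative interior, so the conjugate of their sum is an exact infimal
convolution \cite[Theorem 16.4]{R70}.

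\begin{theorem}[Strictly positive weights]\label{thm:sum}
Let $Y=\RR^m$, let $K$ be pointed, and let $X,Z$ be arbitrary lcHtvs. If
$(H_3)$ and stable strong duality hold, then every strictly positive weight is
regular.
\end{theorem}

\begin{proof}
Let $y_0^*\in\ri B$ and $p=(x^*,r)\in\E(y_0^*)$. We may assume that
$r=(y_0^*\Phi(\cdot,0_Z))^*(x^*)$. By Straszewicz's theorem
\cite[Theorem 18.6]{R70}, the convex hull of the exposed weights is dense in
$B$, so it contains $\ri B$. Hence $y_0^*=y_1^*+\dots+y_l^*$, where the $y_i^*$
are linearly independent positive multiples of exposed weights. Complete them
to a basis of $Y^*$ by $e_{l+1}^*,\dots,e_m^*$, so small that
$\frac12y_0^*\pm e_j^*\in\inte K^+$. By $(H_3)$,
\[
p=p_1+\dots+p_l=p_j^++p_j^-,\qquad p_i\in\E(y_i^*),\quad
p_j^\pm\in\E(\tfrac12y_0^*\pm e_j^*).
\]
Consider the linear map $Y^*\to X^*\times\RR$ sending $y_i^*$ to $p_i$ and
$e_j^*$ to $p_j^+-\frac12p$. It has the form $y^*\mapsto(y^*\circ L,y^*(y))$
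for some $(L,y)$. It sends $y_0^*$ to $p$ and $\frac12y_0^*\pm e_j^*$ to
$p_j^\pm$.

Let $P$ be the set of finite values of $\Phi(\cdot,0_Z)-L+y$. The functionals
$y_i^*$ and $\frac12y_0^*\pm e_j^*$ are nonnegative on $P$, and
$\inf_Py_0^*=0$. If $y_n\in P$ and $y_0^*(y_n)\to0$, it follows that
$y_i^*(y_n)\to0$ and $e_j^*(y_n)\to0$ for all $i,j$. So $0_Y$ lies in the
closure of $P$.

Fix $i\in\{1,\dots,l\}$, and let $k\in K$ expose the weight proportional to
$y_i^*$. Then $(L,y-k)\in\E=\M$, so $(y^*\circ L,y^*(y-k))\in\M(y^*)$ for some
weight $y^*$. In particular $y^*\ge y^*(k)$ on $P$, which forces $y^*(k)=0$.
Thus $y^*$ is proportional to $y_i^*$, and $p_i\in\M(y_i^*)$. Summing over $i$
gives $p\in\M(y_0^*)$.
\end{proof}

\section{Stable Strong Vector Duality without Scalar Duality}

In this section we consider problems with a single linear inequality,
\[
({\rm VP})\qquad\winf\{F(x):G(x)\le0\},\qquad G\in X^*,
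\]
with the Lagrange perturbation: $Z=\RR$, $S=\RR_+$ and
$\Phi(x,z)=F(x)+I_{-\RR_+}(G(x)+z)$. Condition $(C_0)$ holds, so every
statement applies equally to the dual and to the loose dual. We call
$F\colon X\to Y\cup\{+\infty_Y\}$ \emph{closed convex} if it is $K$-convex and
$y^*\circ F$ is lsc for every weight $y^*$.

Let $Y=\RR^m$. A \emph{strictly positive aggregation} is a linear surjection
$\Lambda\colon Y\to Y'$, together with a closed convex cone
$K'\supset\Lambda(K)$, such that $v^*\circ\Lambda\in\inte K^+$ for at least one
$v^*\in(K')^+$. A strictly positive weight is the case $Y'=\RR$.

\begin{theorem}[Irreducible stable strong duality]\label{thm:irr}
Let $X$ be an infinite-dimensional Banach space, let $Y=\RR^m$ with $m\ge2$,
and let $K$ be pointed. There is a feasible problem ${\rm(VP)}$ with $F$ closed
convex such that:

${\rm(i)}$ stable strong duality holds;

${\rm(ii)}$ for every strictly positive aggregation with $\dim Y'<m$, the
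problem with objective $\Lambda\circ F$ has an infinite duality gap at some
$L'\in\LL(X,Y')$.
\end{theorem}

\begin{theorem}[No regular weight]\label{thm:two}
Let $X$ be an infinite-dimensional Banach space, $Y=\RR^2$ and $K=\RR^2_+$.
There is a feasible problem ${\rm(VP)}$ with $F$ closed convex for which stable
strong duality holds and no weight is regular.
\end{theorem}

The geometry needed for both theorems is in the next lemma, which is proved in
Appendix A. Fix an integer $d\ge1$ and put
\[
w_i:=2^{-\lceil i/d\rceil}\quad(i\ge1),\qquad
\Gamma:=\{\gamma\in c_0:|\gamma_i|=w_i\ \forall i\}.
\]

\begin{lemma}\label{lem:flat}
There are a bounded closed convex set $\Delta\subset c_0$ and a continuous
strictly concave function $\sigma\colon\Delta\to[0,2]$ with the following
properties.

${\rm(i)}$ $\{q\in\Delta:\sigma(q)=0\}=\Gamma$. If $\|q\|_\infty\le\frac14$,
then $q\in\Delta$ and $\sigma(q)\ge\frac14$.

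${\rm(ii)}$ Let $\gamma\in\Gamma$ and $e\in c_0\setminus\{0\}$. After replacing
$e$ by $-e$ if necessary, there is $c>0$ such that
$\gamma+\varepsilon e\in\Delta$ and
$\sigma(\gamma+\varepsilon e)\ge c\sqrt\varepsilon$ for all small
$\varepsilon>0$.

${\rm(iii)}$ If $\Gamma_0$ is a nonempty, proper, relatively open subset of
$\Gamma$, there is an lsc convex function $\psi\colon\Delta\to[0,+\infty]$ with
$\psi\le1/\sigma$ and $\{\psi=+\infty\}=\Gamma_0$.
\end{lemma}

In our problems, a scalar multiplier will be missing when a certain linear
function of the weight takes a value in $\Gamma_0$. Property (ii) will let the
vector dual leave $\Gamma_0$ by a small change of the weight, and the gain
$\sqrt\varepsilon$ will exceed the cost of that change.

\begin{proof}[Proof of Theorem \ref{thm:irr}]
\emph{Step 1. Coding the weights.} Let $d=m-1$. Choose a basis
$k_0,v_1,\dots,v_d$ of $Y$ such that $|y^*(v_j)|\le\frac18$ on $B$, and put
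$t(y^*)=(y^*(v_j))_{j\le d}$. The map $t$ is an affine bijection from
$\{y^*:y^*(k_0)=1\}$ onto $\RR^d$, so $t(\ri B)$ is open. For $q\in c_0$ let
\[
\tau(q):=\Big(\sum_{n\ge0}q_{j+nd}\Big)_{j\le d}
\]
whenever these series converge. The map $\tau$ is continuous on $\Gamma$, and
$\tau(\Gamma)=[-1,1]^d$ by signed binary expansion. So Lemma
\ref{lem:flat}(iii) applies to
\[
\Gamma_0:=\{\gamma\in\Gamma:\tau(\gamma)\in t(\ri B)\}.
\]
Let $\psi$ be the function that it provides.

Write $X=X_1\times\RR\times\RR^{m-2}$, where $X_1$ is a closed subspace of
finite codimension. It contains a normalized basic sequence
\cite[Theorem 1.a.5]{LT}. After rescaling and extending the coefficient
functionals, we have a biorthogonal system $(x_i,x_i^*)_{i\ge1}$ in
$X_1\times X_1^*$ with $\|x_i\|=1/i$ and $\|x_i^*\|=O(i)$. Put $x_i=0$ for
$i\le0$, and define
\[
Ju:=\sum_{i\ge1}u_i(x_i-x_{i-d})\in X_1,\qquad
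Vu:=\sum_{j\le d}u_jv_j\in Y\qquad(u\in\ell_1).
\]
The operator $J$ is injective, because $x_i^*(Ju)=u_i-u_{i+d}$. It is
weak*-to-norm continuous on bounded sets, because $x_i\to0$.

For $(x^*,y^*)\in X_1^*\times Y^*$ define $q(x^*,y^*)\in c_0$ by
$\langle q(x^*,y^*),u\rangle=x^*(Ju)+y^*(Vu)$. Its coordinates telescope:
\[
q_j+q_{j+d}+\dots+q_{j+nd}=y^*(v_j)+x^*(x_{j+nd}).
\]
This has two consequences:
\begin{gather}
\tau(q(x^*,y^*))=t(y^*)\qquad\forall(x^*,y^*),\label{eq:tau}\\
\forall y^*\in\ri B\ \ \exists x^*\in X_1^*:\quad
q(x^*,y^*)\in\Gamma_0.\label{eq:hit}
\end{gather}
To see \eqref{eq:hit}, choose $\gamma\in\Gamma_0$ with $\tau(\gamma)=t(y^*)$
and put $c_i=-\sum_{n\ge1}\gamma_{i+nd}$. As $|c_i|\le w_i$, the series
$x^*=\sum_ic_ix_i^*$ converges, and $q(x^*,y^*)=\gamma$.

\emph{Step 2. The problem.} Define a proper lsc convex function on
$c_0\times\RR$ by
\[
h(q,\lambda):=\begin{cases}
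-\sigma(q),&\text{if }q\in\Delta\text{ and }\lambda\ge\psi(q),\\
+\infty,&\text{otherwise.}\end{cases}
\]
Its conjugate $\varphi(u,s)$ is weak*-lsc on $\ell_1\times\RR$, and is finite
exactly when $s\le0$. Testing with $\|q\|_\infty\le\frac14$ and $\lambda=4$
gives
\begin{equation}\label{eq:coer}
\varphi(u,s)\ge\tfrac14\|u\|_1+4s.
\end{equation}
For $(x,s,\eta)\in X$ put $G(x,s,\eta):=-s$ and
\[
F(x,s,\eta):=\begin{cases}
\varphi(u,s)k_0-Vu,&\text{if }x=Ju,\ u\in\ell_1,\ s\le0,\\
+\infty_Y,&\text{otherwise.}\end{cases}
\]
Then $F$ is $K$-convex, and the feasible points of its domain are those with
$s=0$.

To check closedness, let $y^*\in B$, and let $(Ju^n,s^n,\eta^n)$ be a
convergent sequence on which $y^*\circ F\le c$. Since
$|y^*(Vu)|\le\frac18\|u\|_1$, \eqref{eq:coer} shows that $(u^n)$ is bounded.
Along a subsequence $u^n\to u$ weak*, so that $Ju^n\to Ju$ and $Vu^n\to Vu$. As
$\varphi$ is weak*-lsc, $y^*\circ F\le c$ at the limit.

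\emph{Step 3. The scalarizations.} Let $y^*\in B$,
$\xi=(x^*,s^*,\eta^*)\in X^*$ and $q=q(x^*,y^*)$. We claim that
\begin{align}
(\xi,r)\in\E(y^*)&\iff \eta^*=0,\ \ q\in\Delta,\ \ r\ge-\sigma(q),\label{eq:E}\\
(\xi,r)\in\M(y^*)&\iff \eta^*=0,\ \ q\in\Delta\setminus\Gamma_0,\ \
r\ge-\sigma(q).\label{eq:M}
\end{align}
The condition $\eta^*=0$ appears because the data do not depend on $\eta$.
Assume that it holds. Since $\sigma(0)>0$, concavity gives
$(1-\varepsilon)\Delta\subset\Delta\setminus\Gamma$ for $0<\varepsilon<1$. So
$\Delta\setminus\Gamma_0$ is dense in $\Delta$, and $\varphi(\cdot,0)$ is the
conjugate of the function equal to $-\sigma$ on $\Delta$ and to $+\infty$
elsewhere. The Fenchel--Moreau theorem gives \eqref{eq:E}. Next,
$(y^*\Phi)^*(\xi,\lambda)=+\infty$ for $\lambda<0$, while for $\lambda\ge0$
\[
(y^*\Phi)^*(\xi,\lambda)
=\sup_{u,s}\,[\langle q,u\rangle+(s^*+\lambda)s-\varphi(u,s)]
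=h(q,s^*+\lambda).
\]
This proves \eqref{eq:M}.

\emph{Step 4. Proof of} (i). Let $(L,y)\in\E$, and let $L_1$, $L_2$ be the
restrictions of $L$ to $X_1$ and $\RR^{m-2}$. The map
$Q(y^*):=q(y^*\circ L_1,y^*)$ is linear on $Y^*$. By Lemma \ref{lem:sep} and
\eqref{eq:E}, some weight $y_0^*$ satisfies
\[
y_0^*\circ L_2=0,\qquad Q(y_0^*)\in\Delta,\qquad y_0^*(y)\ge-\sigma(Q(y_0^*)).
\]
If $Q(y_0^*)\notin\Gamma_0$, then $(L,y)\in\M$ by \eqref{eq:M}.

Suppose that $Q(y_0^*)\in\Gamma_0$. Then $y_0^*(y)\ge0$, and $y_0^*\in\ri B$ by
\eqref{eq:tau}. The $m-1$ linear equations $\delta(k_0)=0$ and
$\delta\circ L_2=0$ have a solution $\delta\in Y^*\setminus\{0\}$. By
\eqref{eq:tau}, $\tau(Q(\delta))=t(\delta)\ne0$, so $Q(\delta)\ne0$. Choose the
sign of $\delta$ according to Lemma \ref{lem:flat}(ii). For small
$\varepsilon>0$, the functional $y^*=y_0^*+\varepsilon\delta$ is a weight with
$y^*\circ L_2=0$, $Q(y^*)\in\Delta\setminus\Gamma$, and
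\[
y^*(y)\ \ge\ \varepsilon\delta(y)\ \ge\ -c\sqrt\varepsilon\ \ge\
-\sigma(Q(y^*)).
\]
Again \eqref{eq:M} gives $(L,y)\in\M$. Hence $\E=\M$.

\emph{Step 5. Proof of} (ii). As $\Lambda$ is open, $\Lambda k_0\in\inte K'$.
Normalize the weights of $K'$ by this vector. Then $v^*\circ\Lambda\in B$ for
each such weight $v^*$, and $v_0^*\circ\Lambda\in\ri B$ for one of them. By
\eqref{eq:hit}, choose $x^*$ with $q(x^*,v_0^*\circ\Lambda)\in\Gamma_0$. Since
$\dim\ker v_0^*\le m-2$, there is a linear surjection
$L_2'\colon\RR^{m-2}\to\ker v_0^*$. Put
\[
L'(x,s,\eta):=x^*(x)\Lambda k_0+L_2'\eta .
\]
The only weight $v^*$ of $K'$ with $v^*\circ L_2'=0$ is $v_0^*$. Apply Lemma
\ref{lem:sep} to $\Lambda\circ\Phi$. By \eqref{eq:E}, $(L',0)$ belongs to its
set $\E$. By \eqref{eq:M}, no pair $(L',y')$ belongs to its set $\M$.
\end{proof}

By \eqref{eq:tau}, \eqref{eq:E} and \eqref{eq:M}, the boundary weights of this
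example are regular. Theorem \ref{thm:two} is obtained in Appendix B by adding
one variable for each of the two boundary weights of $\RR^2_+$. Theorems
\ref{thm:sum} and \ref{thm:irr} combine as follows.

\begin{corollary}[A dichotomy]
Let $X$ be a Banach space, let $Y=\RR^m$ with $m\ge2$, and let $K$ be pointed.
The following statements are equivalent:

${\rm(a)}$ $\dim X<\infty$;

${\rm(b)}$ for every feasible problem ${\rm(VP)}$ on $X$ with $F$ closed
convex, stable strong duality implies that all strictly positive weights are
regular.
\end{corollary}

\section{Special Cases}

\subsection{Standard ordering cones}

If $\dim Y<\infty$, every weight is a finite convex combination of extreme
points of $B$. So (a) of Theorem \ref{thm:cones} holds exactly when all extreme
points of $B$ are exposed. This is true for orthants, Lorentz cones and cones
of positive semidefinite matrices. It is false when $B$ is the convex hull of
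two disjoint discs in a plane.

For $Y=C(\Omega)$ with $\Omega$ compact, the extreme weights are the Dirac
measures. They are semi-exposed by Urysohn's lemma. Thus Theorem \ref{thm:metr}
applies, in particular to $\ell_\infty$ and $L^\infty[0,1]$. In $C[0,1]$,
Lebesgue measure dominates no Dirac measure. By Theorem \ref{thm:cones}, the
metrizability of $Z$ therefore cannot be omitted from Theorem \ref{thm:metr}.

Let $Y$ be the self-adjoint part of a unital $C^*$-algebra. The extreme weights
are the pure states. The kernel of a pure state $\omega$ is spanned by
$\{a:\omega(a^*a)=0\}$ and the adjoints of these elements
\cite[Proposition 2.9.1]{D77}. By the Cauchy--Schwarz inequality, a state
vanishing on all positive elements of $\ker\omega$ must then equal $\omega$. So
$\omega$ is semi-exposed, and Theorem \ref{thm:metr} applies again. We do not
know the exact class of cones for which the conclusion of that theorem holds.

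\subsection{Composite problems with a cone constraint}

Consider the problem
\[
({\rm CCVP})\qquad
\winf\{F(x)+(\kappa\circ H)(x):x\in C,\ G(x)\in-S\}
\]
of \cite[Section 5]{DL}. Let $W$ be an lcHtvs ordered by a convex cone $P$.
Suppose that $F\colon X\to Y$, $H\colon X\to W$ and $\kappa\colon W\to Y$ are
continuous and convex for the respective cones, and that $\kappa$ is
nondecreasing. Suppose also that $C$ is convex, $G$ is $S$-convex, and the
feasible set is nonempty and weakly compact.

The Lagrange perturbation $\Phi_1$ and the Fenchel--Lagrange perturbations
$\Phi_2,\Phi_3,\Phi_4$ of \cite{DL} shift the arguments of the data and the
constraints. Each is the sum of a continuous $K$-convex mapping and the
indicator of a convex set. So each satisfies $(H_1)$ and $(H_2)$, and the
monotonicity of $\kappa$ gives $(C_0)$. Theorem \ref{thm:cones} and Lemma
\ref{lem:sep} now yield the following.

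\begin{corollary}
Under these assumptions, suppose that every weight dominates an exposed weight,
and let $i\in\{1,2,3,4\}$. The following statements are equivalent:

${\rm(a)}$ the dual defined by $\Phi_i$ has stable strong duality;

${\rm(b)}$ the loose dual defined by $\Phi_i$ has stable strong duality;

${\rm(c)}$ $y^*\Phi_i$ has stable strong duality for every exposed weight
$y^*$.

\noindent
For $K=\RR^m_+$, statement ${\rm(c)}$ consists of $m$ scalar conditions, one
for each criterion.
\end{corollary}

\subsection{The role of the boundary weights}

In both examples below, $K=\RR^2_+$, $k_0=(1,1)$, and the Lagrange perturbation
is used.

\begin{example}
Condition $(H_2)$ cannot be dropped from Theorem \ref{thm:cones}, and Theorem
\ref{thm:sum} does not extend to boundary weights. On $\RR^2$ take
$F(x)=(0,\|x\|^2)$ and the constraints $e^t(1+x_1-t)\le x_2$ for $t\in\RR$,
with $Z=\RR^{\RR}$. The feasible set is $\{x_2\ge e^{x_1}\}$.

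If $(L,y)\in\E$, the maximum of the two components of $F-L+y$ is coercive, and
it attains a nonnegative minimum on the feasible set. The normal cone at each
feasible point is generated by the active constraints. So the
Karush--Kuhn--Tucker conditions give a weight and a multiplier, and
$(L,y)\in\M$. However, the valid inequality $x_2\ge0$ does not follow from
finitely many constraints. Hence the weight $(1,0)$ is not regular.
\end{example}

\begin{example}
Regularity of all strictly positive weights does not imply stable strong
duality. On $X=Z=\ell_2$ take $F(x)=(0,\|x\|)$ and the constraint
$(x_n/n)_n=0$. At the only feasible point, $N=\ell_2$, $N'$ is a proper dense
subspace, and $\Sigma(y^*)$ is the ball of radius $y_2^*$. So $y^*$ is regular
exactly when $y_2^*>0$. By Theorem \ref{thm:cones}, stable strong duality
fails.
\end{example}

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:flat}}

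At the points of $\Gamma$, the feasible directions of $\Delta$ will form
lexicographic cones, that is, semispaces in the sense of \cite{K56}. The nested
square roots that produce them resemble the chain of quadratic inequalities in
Sturm's example on error bounds \cite{S00}.

Put $\Delta_0=c_0$ and $s_0=0$, and define recursively
\[
s_i(q):=w_i+\sqrt{s_{i-1}(q)}-|q_i|\quad(q\in\Delta_{i-1}),\qquad
\Delta_i:=\{q\in\Delta_{i-1}:s_i(q)\ge0\}.
\]
By induction, $s_i$ is continuous and concave, and $\Delta_i$ is closed and
convex. Since $\frac12+\sqrt2<2$, we also have $s_i\le2$ and $|q_i|\le2$ on
$\Delta_i$. Set
\[
\Delta:=\bigcap_i\Delta_i,\qquad \sigma:=\sum_{i\ge1}2^{-i}s_i .
\]
The series converges uniformly, so $\sigma$ is continuous and concave.

Suppose that $\sigma$ is affine on a nondegenerate segment. Then all the
concave functions $s_i$ and $\sqrt{s_i}$ are affine on it. At the first
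coordinate $i$ where the endpoints differ, $s_i$ equals a constant minus
$|q_i|$ and is not constant. So $\sqrt{s_i}$ is not affine, a contradiction.
Thus $\sigma$ is strictly concave.

(i) All $s_i(q)$ vanish if and only if $|q_i|=w_i$ for all $i$. Let
$\|q\|_\infty\le\frac14$. Then $s_1(q)\ge\frac14$, because $w_1=\frac12$.
Moreover, $s_{i-1}(q)\ge\frac14$ implies $s_i(q)\ge\frac12-\frac14=\frac14$.

(ii) Let $e_i$ be the first nonzero coordinate of $e$, and choose the sign of
$e$ so that $e_i\gamma_i<0$. Put $q=\gamma+\varepsilon e$ and
$\beta=\varepsilon|e_i|$. For small $\varepsilon>0$ we have $\beta\le w_i$ and
$\beta\le\varepsilon\|e\|_\infty\le\frac12\sqrt\beta$. Then $s_k(q)=0$ for
$k<i$, and $s_i(q)=\beta$. For $k>i$, induction gives
\[
s_k(q)\ \ge\ \sqrt{s_{k-1}(q)}-\varepsilon\|e\|_\infty\ \ge\
\tfrac12\sqrt\beta\ \ge\ \beta .
\]
Hence $q\in\Delta$ and $\sigma(q)\ge2^{-i-2}\sqrt{\varepsilon|e_i|}$.

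(iii) The metric $\rho(\gamma,\gamma')=\sum_i2^{-i}|\gamma_i-\gamma_i'|$ is at
most $1$ and induces the topology of $\Gamma$. For $\gamma\in\Gamma$, the
function
\[
\sigma_\gamma(q):=\sum_{i\ge1}2^{-i}
\big(w_i+\sqrt{s_{i-1}(q)}-q_i\sgn\gamma_i\big)
\]
is continuous and concave on $\Delta$. It satisfies $\sigma_\gamma\ge\sigma$ on
$\Delta$ and $\sigma_\gamma=\rho(\gamma,\cdot)$ on $\Gamma$. Define
\[
\psi(q):=\sup_{\gamma\in\Gamma_0}
\frac{\rho(\gamma,\Gamma\setminus\Gamma_0)}{\sigma_\gamma(q)} .
\]
The numerators are positive, and a zero denominator gives $+\infty$. Each
quotient is convex and lsc, and hence so is $\psi$. Finally,
$\psi\le1/\sigma$ on $\Delta$, $\psi\le1$ on $\Gamma\setminus\Gamma_0$, and
$\psi=+\infty$ on $\Gamma_0$. \qed

\section{Proof of Theorem \ref{thm:two}}

\emph{Step 1. The problem.} Write $X=X_1\times\RR\times\RR^2$ and take
$k_0=(1,1)$. We use the objects $J$, $V$, $q(\cdot,\cdot)$, $\Gamma_0$, $\psi$
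from Step 1 of the proof of Theorem \ref{thm:irr}, with $d=1$. A weight is a
pair $y^*=(y_1^*,y_2^*)$ of nonnegative numbers with sum $1$. For $l=1,2$, let
$b^l$ be the weight whose $l$-th coordinate is zero, and put $q^l:=q(0,b^l)$.

We have $\|q^l\|_\infty\le\frac18$, so $\sigma$ is Lipschitz near $q^l$. Hence
$-\sigma$ has a continuous affine minorant $f_l$ on $\Delta$ which is exact at
$q^l$. By strict concavity, it is exact at no other point. For $q\in\Delta$ and
$a\in[0,1]^2$ put
\[
g(q,a):=-\sigma(q)-\sqrt{a_1}-\sqrt{a_2},\qquad
g_l(q,a):=f_l(q)-\sqrt{a_1}-\sqrt{a_2}-\sqrt{a_l}.
\]
These functions are continuous and convex. Also $g_l\le g$, with equality
exactly when $(q,a_l)=(q^l,0)$. Define
\[
\tilde h(q,\lambda,a):=
\max\{g(q,a),\ g_1(q,a)+1/\lambda,\ g_2(q,a)+1/\lambda\}
\]
if $q\in\Delta$, $a\in[0,1]^2$ and $\lambda\ge1+\psi(q)$, and
$\tilde h:=+\infty$ otherwise. This function is proper, lsc and convex. Its
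conjugate $\tilde\varphi(u,s,\zeta)$ is finite exactly when $s\le0$. Testing
with $\|q\|_\infty\le\frac14$, $\lambda=5$ and $a=0$ gives
$\tilde\varphi(u,s,\zeta)\ge\frac14\|u\|_1+5s$.

Put $G(x,s,\zeta):=-s$ and
\[
F(Ju,s,\zeta):=\tilde\varphi(u,s,\zeta)k_0-Vu+\tfrac12(\zeta_1^2,\zeta_2^2)
\qquad(u\in\ell_1,\ s\le0),
\]
with $F:=+\infty_Y$ elsewhere. The argument in Step 2 of the proof of Theorem
\ref{thm:irr} shows that $F$ is closed convex.

\emph{Step 2. The scalarizations.} Let $y^*\in B$, $\xi=(x^*,s^*,\zeta^*)$ and
$q=q(x^*,y^*)$. With the conventions $0/0=0$ and $c/0=+\infty$ for $c>0$, put
\[
\chi(a):=\sum_{l=1}^2\frac{(\zeta_l^*-a_l)^2}{2y_l^*}.
\]
The quadratic term of $F$ is continuous, so the Moreau--Rockafellar rule gives
\[
(y^*\Phi)^*(\xi,\lambda)=\min_a\,[\tilde h(q,s^*+\lambda,a)+\chi(a)]
\qquad(\lambda\ge0).
\]
Fix $q\in\Delta\setminus\Gamma_0$ and $a\in[0,1]^2$. As $\lambda\to\infty$,
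$\tilde h(q,\lambda,a)$ decreases to $g(q,a)$. This limit is reached at a
finite $\lambda$ exactly when $(q,a_l)\ne(q^l,0)$ for both $l$. Since
$\Delta\setminus\Gamma_0$ is dense in $\Delta$, the function
$\tilde\varphi(\cdot,0,\cdot)$ is the conjugate of $g$. Consequently:

\smallskip
(E) $(\xi,r)\in\E(y^*)$ if and only if $q\in\Delta$ and $g(q,a)+\chi(a)\le r$
for some $a\in[0,1]^2$.

\smallskip
(M) $(\xi,r)\in\M(y^*)$ if and only if, in addition, $q\notin\Gamma_0$ and $a$
can be chosen so that either the inequality is strict, or
$(q,a_l)\ne(q^l,0)$ for both $l$.

\smallskip
By \eqref{eq:hit}, no strictly positive weight is regular. For $y^*=b^l$ take
$\xi=0$. Then $q=q^l$, and $\chi(a)<+\infty$ forces $a_l=0$. With
$r=\min_a[g(q^l,a)+\chi(a)]$ we get $(0,r)\in\E(b^l)\setminus\M(b^l)$. So no
weight is regular.

\emph{Step 3. Stable strong duality.} Let $(L,y)\in\E$. By Lemma \ref{lem:sep},
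some weight $y^*$ and some $a$ satisfy (E) with $\xi=y^*\circ L$ and
$r=y^*(y)$. Here $q$, $\zeta^*$ and $r$ depend linearly on $y^*$. If (M) fails,
one of the following two cases occurs.

Suppose first that $q\in\Gamma_0$. Then $y^*$ is strictly positive by
\eqref{eq:tau}. Keep $a$ fixed, and replace $y^*$ by $y^*+\varepsilon\delta$
with $\delta=\pm(1,-1)$. By \eqref{eq:tau}, $q$ moves in a nonzero direction.
By Lemma \ref{lem:flat}(ii), for one choice of sign it moves into
$\Delta\setminus\Gamma$, and $g(q,a)$ decreases by at least
$c\sqrt\varepsilon$. The quantities $\chi(a)$ and $r$ change by
$O(\varepsilon)$.

Suppose next that $(q,a_l)=(q^l,0)$ for some $l$. Then $y^*=b^l$ by
\eqref{eq:tau}, and $\zeta_l^*=0$ because $\chi(a)$ is finite. Pass to the
weight whose $l$-th coordinate is $\varepsilon$, and replace $a_l$ by
$\varepsilon$. Now $\zeta_l^*=O(\varepsilon)$, so the $l$-th term of $\chi(a)$
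is $O(\varepsilon^2)/\varepsilon=O(\varepsilon)$. The other term of $\chi(a)$
and the numbers $\sigma(q)$ and $r$ change by $O(\varepsilon)$, and $q$ stays
in $\Delta\setminus\Gamma$. The term $-\sqrt{a_l}$ decreases by
$\sqrt\varepsilon$.

In both cases, for small $\varepsilon>0$, the new weight satisfies (M) with a
strict inequality. By Lemma \ref{lem:sep}, $(L,y)\in\M$. Thus $\E=\M$. \qed

\end{document}
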